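# The Limits of Measuring Higher-Order Clustering in Networks of Bounded Average Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized clustering coefficient of Li, Yu and Jing estimates a normalized triangle density with error of order $d^{-3/2}$, where $d$ is the average degree. We ask what accuracy is possible when the triangle is replaced by any connected motif $F$ that contains a cycle. For networks generated from a bounded graphon, with $d$ a large known constant and the number of nodes tending to infinity, we determine the minimax error for every such $F$, up to a power of $\log d$. It is $d^{-1}$ if two triangles of $F$ share a node. Otherwise it is $d^{-g/2}$, where $g$ is the girth of $F$. No smoothness, rank or number of communities is assumed, and the result covers motifs of which the observed network typically contains no copy. The $d^{-1}$ barrier comes from two block models whose laws merge in total variation. The matching estimator uses exhaustive search.

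## 1 Introduction

Counts of small subgraphs are among the most common summaries of a large network. Raw counts mix clustering with density and degree heterogeneity, so they have to be normalized. Li, Yu and Jing [1] proposed the normalized clustering coefficient
$$\hat\rho=\hat T\hat E^3/\hat V^3,$$
where $\hat T$, $\hat V$ and $\hat E$ are the frequencies of triangles, triplets and edges. Under a balanced degree corrected block model (DCBM) with $N$ nodes, a fixed number of communities and $1\ll d\ll N^{1/3}$, they showed that it converges at the rate $d^{-3/2}$.

The same normalization applies to any motif, including the cliques used to measure higher-order clustering [4]. However, at bounded average degree a fixed connected motif with two cycles is absent with probability tending to one, so counting it is useless. We determine how well any estimator can do.

In related work, [2] and [3] used short paths and cycles to test for communities, and [5] studied subgraph counts as estimators of graphon moments. Klopp and Verzelen [6] showed that the optimal relative error for the probability matrix in the cut norm is $d^{-1/2}$. With the counting lemma [7], this gives error $d^{-1/2}$ for every motif. We know of no better published rate for general motifs in our setting.

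Our contributions are as follows. The last two concern bounded graphons, with $d$ large and fixed and $N\to\infty$.

- We record that the rate $d^{-3/2}$ of [1] cannot be improved. This follows from the second moment argument of [9].
- We construct asymptotically indistinguishable block models whose coefficients differ by order $1/d$, for every motif in which two triangles share a node.
- We show that these are the only two obstructions, by giving an estimator that attains the lower bound, up to logarithms, for every connected motif with a cycle.

Section 2 defines the coefficient and states the theorems. Section 3 gives applications, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 The normalized motif coefficient

Fix $\Lambda\ge2$. Let $\mathcal W$ be the set of symmetric measurable $W:[0,1]^2\to[0,\Lambda]$ with $\int W=1$. For $N\ge\Lambda d$, the law $\mathbb P_W$ draws independent uniform $\xi_1,\dots,\xi_N$, and then independent edges
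$$A_{i,j}\sim \mathrm{Bernoulli}\big(dW(\xi_i,\xi_j)/N\big),\qquad i<j.$$
This includes every DCBM whose link probabilities are at most $\Lambda$ times their average, with any number of communities.

Throughout, $F$ is a fixed connected simple graph with a cycle. It has $e(F)$ edges, and its girth $g$ is the length of its shortest cycle. Write $t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\,dx$, and let $S_k$ be the star with $k$ edges. The *normalized motif coefficient* is
$$\rho_F(W)=\frac{t(F,W)\,t(S_1,W)^{e(F)}}{\prod_{v\in V(F)}t(S_{\deg v},W)}.$$
For the triangle, this is the parameter $TE^3/V^3$ of [1].

Rescaling $W$ does not change $\rho_F$. Neither does an independent degree parameter $\theta$, which multiplies $t(F,W)$ by $\prod_v\mathbb E\theta^{\deg v}$ and $t(S_k,W)$ by $\mathbb E\theta^k(\mathbb E\theta)^k$.

We study the minimax risk
$$R_F(N,d)=\inf_{\hat\rho}\sup_{W\in\mathcal W}\mathbb E_W|\hat\rho-\rho_F(W)|,$$
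where the estimator may use $d$ and $\Lambda$. The positive constants $c,C,d_0$ depend only on $F$ and $\Lambda$.

### 2.1 Under the two-block model

**Theorem 1.** *For $1\le d\le N/\Lambda$, we have $R_F(N,d)\ge\frac14(4d)^{-g/2}$. The bound holds even over balanced two-block models with in-out-ratio at least one.*

For the triangle, this shows that the rate in [1] is optimal throughout the range of degrees considered there.

### 2.2 Under block models with many communities

A larger obstruction appears when triangles meet.

**Theorem 2.** *Suppose two distinct triangles of $F$ share a node. For every fixed $d\ge d_0$, there are block models $W,W'\in\mathcal W$, each with $2^{O(d)}$ equally likely blocks and constant expected degree, such that*
$$|\rho_F(W)-\rho_F(W')|\ge c/d\qquad\text{and}\qquad\lim_{N\to\infty}\mathrm{TV}(\mathbb P_W,\mathbb P_{W'})=0.$$

The two models have the same nonzero eigenvalues. Their labels lie in a high-dimensional cube, in the spirit of the geometric graphs of [11]. The proof adapts the conditional second moment method of [10].

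### 2.3 Under the bounded graphon model

Define
$$\kappa(F)=\begin{cases}2&\text{if two distinct triangles of }F\text{ share a node},\\ g&\text{otherwise.}\end{cases}$$

**Theorem 3.** *For every connected $F$ with a cycle and every fixed $d\ge d_0$,*
$$c\,d^{-\kappa(F)/2}\le\liminf_{N\to\infty}R_F(N,d)\le\limsup_{N\to\infty}R_F(N,d)\le C\,d^{-\kappa(F)/2}(\log d)^C.$$

The lower bound follows from Theorems 1 and 2. For the upper bound, we learn a partition of the nodes from paths of length two and expand $t(F,W)$ around it. Some terms can be estimated by weighted counts of graphs with at most one cycle per component. We show that all the others are small. The hardest case is $K_{2,3}$, which needs a bound on a third moment tensor (Lemma 4).

Several ingredients have precedents. The partition strengthens weak regularity [12]. Expanding around a pilot estimate is the idea behind higher-order influence functions [13]. Our counting inequalities are related to those of [8], and chaining was applied to moment tensors of sub-Gaussian vectors in [14].

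## 3 Applications

### 3.1 Choosing a motif

Theorem 3 gives the following errors at large fixed $d$, up to logarithms.

| Motif | Minimax error |
|---|---|
| Two triangles sharing a node or an edge; $K_r$ with $r\ge4$ | $d^{-1}$ |
| Triangle; triangular prism | $d^{-3/2}$ |
| $K_{a,b}$ with $a,b\ge2$; cube | $d^{-2}$ |
| Petersen graph | $d^{-5/2}$ |

Thus the exponent $3/2$ of [1] improves exactly for triangle-free motifs, and it is unattainable for every larger clique.

### 3.2 Networks clustering

In [1], two networks are compared by testing whether their coefficients agree. Consider independent networks from $W_1,W_2\in\mathcal W$, with the same fixed $d\ge d_0$ and $N\to\infty$. We test $\rho_F(W_1)=\rho_F(W_2)$ against a difference of at least $\Delta$.

Reject when the estimates from Theorem 3 differ by more than $\Delta/2$. By Markov's inequality, both limiting error probabilities are at most $Cd^{-\kappa(F)/2}(\log d)^C/\Delta$.

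Conversely, suppose two triangles of $F$ meet and $\Delta\le c/d$. Comparing the pairs $(W,W)$ and $(W,W')$ from Theorem 2 shows that no test has worst-case power asymptotically above its level. This remains true with any fixed number of independent copies of each network.

## 4 Conclusion

For bounded graphons at large fixed average degree, the exponent of the minimax error depends on two features of the motif: its girth, and whether two of its triangles meet. Theorems 2 and 3 take $N\to\infty$ first, and we do not claim them for polynomially growing $d$. We also leave open the exact logarithmic factors and the accuracy attainable in polynomial time.

## Appendix A

Products and powers of kernels are operator products. A symmetric kernel $U$ on a finite probability space is *centered* if its rows integrate to zero. If also $|U|\le1$, then $1+U$ is a block model in $\mathcal W$ with all star densities equal to one. Hence
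$$\rho_F(1+U)=\sum_{H\subseteq E(F)}t(H,U),\tag{1}$$
and $t(H,U)=0$ whenever $H$ has a node of degree one.

Put $p=d/N$ and $d'=d/(1-p)\le2d$. Given labels $x_i$, the likelihood ratio with respect to the Erdős–Rényi law $\mathbb P_1$ is $\prod_{i<j}\big(1+U(x_i,x_j)\frac{A_{i,j}-p}{1-p}\big)$. Under $\mathbb P_1$, the product of two such ratios has expectation
$$\prod_{i<j}\Big(1+\frac{d'}N\,U(x_i,x_j)V(y_i,y_j)\Big).\tag{2}$$
We use Le Cam's bound: two models whose parameters differ by $\Delta$ force a risk of at least $\Delta(1-\mathrm{TV})/2$.

### Proof of Theorem 1

Take $U(x,y)=\lambda xy$ on $\{\pm1\}$, with $\lambda=(4d)^{-1/2}$. All terms of (1) are nonnegative, so $\rho_F(1+U)\ge1+\lambda^g$, while $\rho_F(1)=1$. By (2), with independent uniform signs $\tau_i$,
$$1+\chi^2(\mathbb P_{1+U}\|\mathbb P_1)\le\mathbb E\exp\Big(\frac{d'\lambda^2}{2N}\Big(\sum_i\tau_i\Big)^2\Big)\le(1-d'\lambda^2)^{-1/2}\le\sqrt2.$$
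Thus $\mathrm{TV}\le1/2$, and Le Cam's bound finishes the proof. ∎

### Proof of Theorem 2

Call a centered kernel $U$ *$s$-sub-Gaussian* if $\log\int e^{Uh}\le s\|h\|_2^2/2$ for all $h$.

**Lemma 1.** *Let $U,V$ be centered kernels on finite spaces with measures $\mu,\nu$. Suppose both are bounded by one and $s$-sub-Gaussian, with $s\le1/(16d)$. If they have the same nonzero eigenvalues, with multiplicity, then $\mathrm{TV}(\mathbb P_{1+U},\mathbb P_{1+V})\to0$.*

*Proof.* Define $L_U$ by averaging the likelihood ratio over the labels, with the indicator that their empirical law is at most $2\mu$. Define $L_V$ likewise. The discarded events have probability $o(1)$, so it suffices to show that $\mathbb E_1(L_U-L_V)^2\to0$.

We have $\mathbb E_1L_UL_V=\mathbb EX_N$, where $X_N$ is (2) times the two indicators. Let $\eta_a$ be the nonzero eigenvalues of $U\otimes V$. Expand the logarithm in (2) and diagonalize $U\otimes V$. The central limit theorem and the law of large numbers give
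$$X_N\rightsquigarrow\exp\sum_a\Big(\frac{d\eta_a}2(g_a^2-1)-\frac{d^2\eta_a^2}4\Big),\tag{3}$$
where the $g_a$ are independent standard normals.

To prove uniform integrability, let $\pi$ be the empirical law of the pairs $(x_i,y_i)$. Suppose its marginals satisfy $\pi_1\le2\mu$ and $\pi_2\le2\nu$. Let $(\lambda_a,\phi_a)$ and $(\lambda_b',\psi_b)$ be orthonormal eigensystems of $U$ and $V$. Then
$$q(\pi):=\iint U\otimes V\,d\pi\,d\pi\le\frac12\sum_{a,b}(\lambda_a^2+\lambda_b'^2)\Big(\int\phi_a\psi_b\,d\pi\Big)^2.$$
The variational formula for relative entropy gives $\|\int U(x,\cdot)\,d\mu'(x)\|_2^2\le2s\,\mathrm{KL}(\mu'\|\mu)$ for every law $\mu'$. So, by Parseval's identity in $b$,
$$\sum_{a,b}\lambda_a^2\Big(\int\phi_a\psi_b\,d\pi\Big)^2\le2\int\Big\|\int U(x,\cdot)\,\pi(dx|y)\Big\|_2^2d\pi_2(y)\le4s\,\mathrm{KL}(\pi\|\mu\otimes\nu).$$
The other half of the sum is bounded in the same way. Therefore
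$$X_N^2\le e^{d'+d'Nq(\pi)}\le e^{d'}e^{N\,\mathrm{KL}(\pi\|\mu\otimes\nu)/2}.$$
On an alphabet of size $k$, the last factor has expectation at most $2^{k-1}$ [15, Theorem I.3].

Hence $\mathbb E_1L_UL_V$ converges to the finite mean of (3). The same argument applies to $\mathbb E_1L_U^2$ and $\mathbb E_1L_V^2$. The three limits agree because the spectra agree. ∎

*The building blocks.* On the uniform cube $\{\pm1\}^D$, put $a=D^{-1/2}$, $Z=a\langle x,y\rangle$, and
$$U_{\rm s}(x,y)=\sin Z,\qquad U_{\rm c}(x,y)=\cos Z-\cos^Da.$$
Since $e^{iZ}=\prod_j(\cos a+ix_jy_j\sin a)$, both kernels are centered and diagonal in the Walsh basis. The kernel $U_{\rm s}$ lives on odd levels and $U_{\rm c}$ on even levels. At level $j$, the eigenvalue has modulus at most $D^{-j/2}$ and multiplicity at most $D^j/j!$. The level-one eigenvalue is asymptotic to $(eD)^{-1/2}$. As $D\to\infty$, it follows that
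$$\|\sqrt D\,U_{\rm s}^2-e^{-1}Z\|_2\to0,\qquad\|\sqrt D\,U_{\rm c}^2\|_2\to0,\qquad\sqrt D\operatorname{tr}U_{\rm s}^3\to e^{-3/2}.\tag{4}$$

Let $U=\phi(Z)$ be $U_{\rm s}$, $U_{\rm c}$ or their sum. Flipping $x_j$ changes $(Uh)(x)$ by
$$-2ax_j\,\mathbb E_y[y_j\phi'(Z)h(y)]+O(\|h\|_2/D).$$
By Bessel's inequality, the squares of these changes sum to at most $C\|h\|_2^2/D$. The logarithmic Sobolev inequality on the cube and Herbst's argument [16, Chapter 5] show that $U$ is $C/D$-sub-Gaussian.

The kernels below inherit this property, by independence or by conditioning on the extra sign. Choose $D=\lceil C'd\rceil$, with $C'$ large enough that $s\le1/(16d)$.

*Two triangles share an edge.* Their union is the diamond, whose density is $\int U(x,y)\,[U^2(x,y)]^2$. Take
$$U=U_{\rm s}(x,y)+U_{\rm c}(x,y),\qquad V=U_{\rm s}(x,y)+U_{\rm c}(\tilde x,\tilde y),$$
where $V$ uses two independent cubes. These kernels have the same nonzero spectrum. By (4) and the central limit theorem, with $Z_0$ standard normal,
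$$D\,t(\text{diamond},U)\to e^{-2}\,\mathbb E[(\sin Z_0+\cos Z_0-e^{-1/2})Z_0^2]=-e^{-5/2},$$
whereas $D\,t(\text{diamond},V)\to0$.

The only other five-edge graph of minimum degree at least two is the 5-cycle, whose density is determined by the spectrum. By (1), the polynomial
$$f(\delta)=\rho_F(1+\delta U)-\rho_F(1+\delta V)$$
therefore has a $\delta^5$ coefficient of modulus at least $c/d$.

*Two triangles share exactly one node.* Their union is the bowtie, whose density is $\int[U^3(x,x)]^2$. With an extra uniform sign $\sigma$ in each label, take
$$U\big((\sigma,x),(\sigma',y)\big)=\sigma\mathbf 1\{\sigma=\sigma'\}U_{\rm s}(x,y),\qquad V=\tfrac12\big(U_{\rm s}(x,y)-U_{\rm s}(\tilde x,\tilde y)\big).$$
Both have eigenvalues $\pm\lambda/2$, where $\lambda$ runs over the eigenvalues of $U_{\rm s}$. The diagonal of $U^3$ is $\frac\sigma4\operatorname{tr}U_{\rm s}^3$, and that of $V^3$ is zero. By (4), the bowtie densities differ by at least $c/d$.

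Both kernels are odd in the cube coordinates, so only graphs with all degrees even contribute to (1). With six edges, these are the bowtie, the 6-cycle and two disjoint triangles. The densities of the last two are determined by the spectrum. So the $\delta^6$ coefficient of $f$ has modulus at least $c/d$.

In either case, $f$ has degree at most $e(F)$. By equivalence of norms on such polynomials, $|f(\delta)|\ge c/d$ for some $\delta\in[0,1/3]$. Apply Lemma 1 to $\delta U$ and $\delta V$. ∎

## Appendix B

### Proof of Theorem 3: conventions

It remains to prove the upper bound. Fix $d\ge d_0$, put $\epsilon=d^{-1/2}$, and let $N\to\infty$. We write $a\lesssim b$ for $a\le C(\log d)^Cb$, and $C_d$ for constants that may also depend on $d$. "With high probability" means with probability at least $1-Ce^{-cd}-o(1)$. All bounds are uniform in $W$.

Let $P(i,j)=W(\xi_i,\xi_j)\mathbf 1\{i\ne j\}$. We treat matrices as kernels on $\{1,\dots,N\}$ with the uniform probability measure. Thus $\|X\|_q$ is the $L^q$ norm, $\|X\|$ is the operator norm on $L^2$, and $\|XY\|_2\le\|X\|\,\|Y\|_2$.

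For a partition $\mathcal G$ of the nodes, $\Pi_{\mathcal G}$ averages over its classes, and $\operatorname{ent}(\mathcal G)$ is the Shannon entropy of the class proportions. We write $\Pi^\perp=I-\Pi$.

Give each edge an independent uniform color in $\{1,\dots,5\}$. Let $A_j$ be $5N/d$ times the adjacency matrix of color $j$. Given $\xi$ and the earlier colors, its entries above the diagonal are independent, with variances at most $CN/d$. Its conditional mean $P_j$ equals $(1+O(d/N))P$, except that it vanishes on pairs already used. So $0\le P_j\le2\Lambda$, and $\|P_j-P\|_2=o(1)$ with high probability.

**Lemma 2.** *Let $F'$ be a fixed graph with $v(F')$ nodes and at most one cycle per component. Let $\psi$ be determined by the colors before $j$, with $|\psi|\le C_d$. Then*
$$N^{-v(F')}\sum_{x\text{ injective}}\psi(x)\prod_{e\in E(F')}A_j(x_e)$$
*has conditional mean $\int\psi\prod_eP(x_e)+o(1)$. Its conditional variance is at most*
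$$C\sum_Td^{-e(T)}\|\psi_T\|_2^2+o(1).$$
*Here $T$ runs over the nonempty edge sets with $e(T)=v(T)$, and $\psi_T$ is the integral of $\psi\prod_{e\notin T}P(x_e)$ over the nodes outside $T$.*

*Proof.* Write $A_j=P_j+(A_j-P_j)$ and expand. Products of centered entries over different edge sets are orthogonal. So the term with centered entries on $T$ has second moment at most
$$CN^{e(T)-v(T)}d^{-e(T)}\big(\|\psi_T\|_2^2+o(1)\big).$$
The $o(1)$, here and in the mean, accounts for injectivity and for replacing $P_j$ by $P$. Finally, $e(T)\le v(T)$ for every $T$. ∎

### Learning a partition

**Lemma 3.** *From $A_1,A_2,A_3$, one can construct a partition, with projection $\Pi$ and all class proportions at least $1/C_d$, such that the following holds with high probability. The kernel $B=\Pi^\perp P$ satisfies, for every partition $\mathcal G$,*
$$\|\Pi_{\mathcal G}BB^{\mathsf T}\Pi_{\mathcal G}\|_2\le\frac Cd\sqrt{\operatorname{ent}(\mathcal G)+d^{-3}}.\tag{5}$$

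*Proof.* For each $\eta>0$, some partition with a number of classes bounded in terms of $\eta$ and $\Lambda$ satisfies $\|\Pi_{\mathcal G}^\perp P\|\le\eta$. Indeed, at most $4\Lambda^2/\eta^2$ eigenvalues of $P$ exceed $\eta/2$ in modulus. Their normalized eigenfunctions are bounded by $2\Lambda/\eta$, and we round them finely. Refining the partition preserves the bound.

*Step 1: a spectral partition.* Obtain $\tilde A_j$ from $A_j$ by deleting all edges at nodes whose degree in color $j$ exceeds $\Lambda d$. Each node is of this kind with probability at most $e^{-cd}$.

We use [17, Theorem 1.1]. For independent edges with $D=\max Np_{ij}$, with probability at least $1-1/N$, deleting the edges at any set of at most $10N/D$ nodes leaves an adjacency matrix within $C(\sqrt D+\sqrt{D'})$ of the original mean in spectral norm. Here $D'$ is the remaining maximum degree. Hence $\|\tilde A_j-P\|\le C\epsilon$ with high probability.

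Choose $\Pi_0$ to minimize $\|\Pi_0^\perp\tilde A_1\|$ among partitions with at most $C_d$ classes. Then $\|\Pi_0^\perp P\|\le C\epsilon$. So the observed kernel $L=\tilde A_2\Pi_0^\perp$ has $\|L\|\le C\epsilon$. Put $X=PL$.

*Step 2: a norm.* Let $M=\lceil e^{d^2}\rceil+1$, and define
$$\mathcal N(Y)=\max_{\mathcal G,\mathcal G'}\frac{\|\Pi_{\mathcal G}Y\Pi_{\mathcal G'}\|_2}{\sqrt k},\qquad k=\operatorname{ent}(\mathcal G)+\operatorname{ent}(\mathcal G')+d^{-3},$$
where both partitions have at most $M$ classes. Then
$$\mathcal N(Y)\le d^{3/2}\min\{\|Y\|_2,\ \sqrt M\,\|Y\|\}.\tag{6}$$
Permuting rows or columns preserves $\mathcal N$. A partition projection is an average of permutations, so multiplying by one on either side does not increase $\mathcal N$.

*Step 3: estimating $X$.* For each pair $(\mathcal G,\mathcal G')$, fix a $\frac12$-net, of size at most $5^{M^2}$, of the corresponding step kernels $\Phi$ with $\|\Phi\|_2=1$. Call the pairs $(\Phi,k)$ *tests*. At most $e^{N\operatorname{ent}(\mathcal G)}$ labelings have the same class sizes as $\mathcal G$, so
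$$\sum_{\text{tests}}e^{-2Nk}\le5^{M^2}(N+1)^{2M}e^{-N/d^3}=o(1).$$

For a test, let $G=\Phi L^{\mathsf T}$. Then $\langle X,\Phi\rangle=\langle P,G\rangle$ and $\|G\|_2\le C\epsilon$. Let $\bar G$ be $G$ clipped to $[-k^{-1/2},k^{-1/2}]$. The clipping error is
$$|\langle P,G-\bar G\rangle|\le\Lambda\sqrt k\,\|G\|_2^2\le C\sqrt k/d.$$
Conditionally, $\langle A_3,\bar G\rangle$ is a sum of independent terms. Their total variance is at most $C/(Nd^2)$, and each is bounded by $C/(Nd\sqrt k)$. Apply Bernstein's inequality with failure probability $2e^{-2Nk}$. With high probability, all tests satisfy
$$|\langle A_3,\bar G\rangle-\langle X,\Phi\rangle|\le C\sqrt k/d.\tag{7}$$

For the analysis only, let $\Pi_*$ refine $\Pi_0$, have at most $C_d$ classes, and satisfy $\|\Pi_*^\perp P\|\le d^{-3}M^{-1/2}$. Choose it as a function of $P$ and $A_1$. By (6), the kernel $\Pi_*X$ also satisfies (7) in place of $X$, with a larger constant.

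So exhaustive search finds a kernel $\hat X$ with at most $C_d$ distinct rows that satisfies these inequalities. By the net property, $\mathcal N(X-\hat X)\le C/d$. Let $\Pi$ be the common refinement of $\Pi_0$ and the row partition of $\hat X$. Since $\Pi^\perp\hat X=0$, we obtain $\mathcal N(\Pi^\perp X)\le C/d$.

*Step 4: removing the noise in $L$.* We have
$$\|X\Pi_*-P^2\Pi_0^\perp\|_2\le\|P(\tilde A_2-A_2)\|_2+\|P(A_2-P)\Pi_*\|_2+\|P^2\Pi_*^\perp\|_2.$$

- An entry in column $i$ of the first kernel is at most $C/d$ times the number of deleted edges at $i$. This number has second moment at most $Ce^{-cd}$.
- The second term is $o(1)$ in probability. Indeed, $\Pi_*$ has rank at most $C_d$, and $P(A_2-P_2)f$ has pointwise variance at most $C/(Nd)$ for each fixed unit $f$.
- The third term is at most $\Lambda d^{-3}$.

With high probability, the total is at most $Cd^{-3}$. Hence $\mathcal N(\Pi^\perp P^2\Pi_0^\perp)\le C/d$. Multiplying on the right by $\Pi^\perp$ gives $\mathcal N(BB^{\mathsf T})\le C/d$.

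*Step 5: small classes.* If $\Pi$ has $m$ classes, merge those of proportion below $d^{-6}/m$ into the largest. This changes $B$, and hence $BB^{\mathsf T}$, by at most $Cd^{-3}$ in $L^2$. By (6), the bound on $\mathcal N$ survives. This proves (5) when $\mathcal G$ has at most $M$ classes.

For general $\mathcal G$, the classes of proportion below $e^{-d^2}$ have total proportion at most $\operatorname{ent}(\mathcal G)/d^2$. Merge them into one class. This leaves at most $M$ classes, does not increase the entropy, and changes the left side of (5) by at most $C\sqrt{\operatorname{ent}(\mathcal G)}/d$. ∎

We need one more projection. By Lemma 2, two-edge paths in $A_4$ estimate the boundedly many values of $\Pi P^2\Pi$ consistently. Within the range of $\Pi$, let $Q$ project onto the top $\lfloor d^2\rfloor$ eigenvectors of this estimate, or onto all of them if there are fewer. Since $\operatorname{tr}(\Pi P^2\Pi)\le\Lambda^2$, with high probability
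$$\|Q\|_2^2\le d^2,\qquad\|(\Pi-Q)P\|\le C/d.\tag{8}$$
The kernels of $\Pi$ and $Q$ are bounded by $C_d$.

### Two moment bounds

Write $v(x)=B(x,\cdot)\in L^2$, and use $|\cdot|$ for the Hilbert norm of vectors and tensors. The entries of $B$ lie in $[-\Lambda,\Lambda]$, so $|v(x)|\le\Lambda$.

**Lemma 4.** *Inequality (5) implies:*

*(a) $\|Bf\|_4\lesssim\epsilon\|f\|_2$ for all $f$;*

*(b) $\big|\int h(x)\,v(x)^{\otimes3}dx\big|\lesssim\epsilon^2$ whenever $\|h\|_\infty\le1$.*

*Proof of (a).* Let $\|f\|_2=1$, and let $S=\{Bf>t\}$ have measure $s$. Apply (5) to the partition $\{S,S^c\}$:
$$t^2s^2\le\|B^{\mathsf T}\mathbf 1_S\|_2^2\le\frac{Cs}d\sqrt{s\log(e/s)+d^{-3}}.$$
Thus $s\le d^{-3}+Cd^{-2}t^{-4}\log d$. The same holds for $-f$. Integrating these tails over $\epsilon\le t\le\Lambda$ gives $\|Bf\|_4^4\le Cd^{-2}\log^2d$.

*Proof of (b).* Call the tensor $\Theta$, and let $\theta=|\Theta|$. For a vector-valued function $z$ of $x$, define
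$$\|z\|_*=\max_{\mathcal G}\frac{\|\Pi_{\mathcal G}z\|_2}{\sqrt{1+\operatorname{ent}(\mathcal G)}}\le\|z\|_2.$$
Put $m=\lceil\log_2d\rceil$.

*Step 1: splitting the tensor.* Flatten $\Theta$ into a matrix, with one index against the other two. Its $n$th singular value is at most $\theta/\sqrt n$. For each power of two $r\le d^2$, let $E_r$ project onto the left singular vectors with indices in $[r,2r)$. Let $E_\infty$ be the complementary projection. Then
$$|(E_\infty\otimes I\otimes I)\Theta|^2=\int h\,\Theta(E_\infty v,v,v)\le\Lambda^3\theta/d,$$
and likewise in the other two indices.

There remain $O(\log^3d)$ orthogonal blocks $\Xi=(E_{r_1}\otimes E_{r_2}\otimes E_{r_3})\Theta$. By symmetry, take $r_1\le r_2\le r_3$. The flattening of $\Xi$ along index $i$ has operator norm at most $\theta/\sqrt{r_i}$. With $v_i=E_{r_i}v$,
$$|\Xi|^2=\int h\,\Xi(v,v,v)\le\Lambda\int|\Xi(v_1,v_2,\cdot)|.$$
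It suffices to show that the last integral is $\lesssim\theta/d$, since then $\theta^2\lesssim\theta/d$.

*Step 2: splitting the vectors.* We claim that $v_i$ is a sum of $m+2$ functions $z$, each satisfying
$$\|z\|_2\le2\Lambda,\qquad\|z\|_2\|z\|_*\le C\gamma^2,\qquad\text{where }\gamma^2=\sqrt{r_i}/d.\tag{9}$$
For $0\le l\le m$, let $\tau_l=2^{-l}\gamma$. Let $\mathcal G_l$ maximize $\|\Pi_{\mathcal G}v_i\|_2^2-\tau_l^2\operatorname{ent}(\mathcal G)$, and put $w_l=\Pi_{\mathcal G_l}v_i$. For any $\mathcal G$, maximality and subadditivity of entropy give
$$\|\Pi_{\mathcal G}(v_i-w_l)\|_2^2\le\|\Pi_{\mathcal G\vee\mathcal G_l}v_i\|_2^2-\|w_l\|_2^2\le\tau_l^2\operatorname{ent}(\mathcal G).$$
So $\|v_i-w_l\|_*\le\tau_l$.

Comparison with the trivial partition gives $\tau_l^2\operatorname{ent}(\mathcal G_l)\le\|w_l\|_2^2$. The kernels $B^{\mathsf T}\Pi_{\mathcal G}B$ and $\Pi_{\mathcal G}BB^{\mathsf T}\Pi_{\mathcal G}$ have the same $L^2$ norm. Hence (5) yields
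$$\|w_l\|_2^2=\operatorname{tr}(E_{r_i}B^{\mathsf T}\Pi_{\mathcal G_l}B)\le C\gamma^2\big(\|w_l\|_2/\tau_l+1\big),$$
and so $\|w_l\|_2\le C2^l\gamma$. The pieces $w_0$, $w_l-w_{l-1}$ for $1\le l\le m$, and $v_i-w_m$ now satisfy (9). For the last piece we use $\tau_m\le\gamma^2$.

*Step 3: chaining.* Let $z$ and $y$ be nonzero pieces of $v_1$ and $v_2$, and let $\mathcal T=\{\Xi(\cdot,a,b):|a|,|b|\le1\}$. For $n_1\times n_2$ matrices $M_a$ and independent standard normals $g_a$, [18, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum_ag_aM_a\Big\|\le\sqrt{2\log(n_1+n_2)}\,\max\Big\{\Big\|\sum_aM_aM_a^{\mathsf T}\Big\|,\Big\|\sum_aM_a^{\mathsf T}M_a\Big\|\Big\}^{1/2}.$$
Apply this to the slices of $\Xi$ along its first index. The two norms are at most $\theta^2/r_2$ and $\theta^2/r_3$. So the Gaussian width and the radius of $\mathcal T$ are at most $\omega=C\theta\sqrt{\log d/r_2}$. By Sudakov's inequality [16, Chapter 13], $\mathcal T$ has a $2^{-l}\omega$-net of size at most $e^{C4^l}$.

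Let $n(x)=\lceil|y(x)|/\|y\|_2\rceil$. Then $\|n\|_2\le2$, so the integer variable $n$ has entropy at most $C$. We can write
$$|\Xi(z,y,\cdot)|=\|y\|_2\,\langle z,n\zeta\rangle\qquad\text{with }\zeta(x)\in\mathcal T.$$
Let $\zeta_l$ be the nearest point to $\zeta$ in the $l$th net, with $\zeta_0=0$. The function $n(\zeta_l-\zeta_{l-1})$ has $L^2$ norm at most $C2^{-l}\omega$. It is constant on the classes of a partition of entropy at most $C4^l$. Its inner product with $z$ is therefore at most $C\omega\|z\|_*$.

The remainder $n(\zeta-\zeta_m)$ has norm at most $2\omega/d$. Summing over $l$ gives
$$\int|\Xi(z,y,\cdot)|\lesssim\theta\Big(\frac{\|z\|_*\|y\|_2}{\sqrt{r_2}}+\frac1d\Big).$$
Exchanging the first two indices gives the same bound with $\|z\|_2\|y\|_*/\sqrt{r_1}$ as the first fraction. By (9), the product of these two fractions is at most $C/d^2$, so one of them is at most $C/d$. Summing over the pieces completes the proof. ∎

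### The estimator

Work on the event that (5) and (8) hold. Insert $I=\Pi+\Pi^\perp$ at both ends of every edge of $F$.

Record a choice by a set $\alpha$ of *arrows*. The arrow $u\to v$ means that $\Pi^\perp$ is used at the end $u$ of the edge $uv$. Put $J_{uv}=\Pi^\perp$ in that case, and $J_{uv}=\Pi$ otherwise. Then
$$t(F,P)=\sum_\alpha t_\alpha,\qquad t_\alpha=\int\prod_{uv\in E(F)}K_{uv}(x_u,x_v),\qquad K_{uv}=J_{uv}PJ_{vu}.$$
Each $K_{uv}$ is bounded by $2\Lambda$, and $K_{uv}=BJ_{vu}$ when $u\to v$.

An edge is *double* if it carries both arrows. Consider the graph of double edges, and let $Z(\alpha)$ be the set of nodes in its components that contain a cycle. Let $H(\alpha)$ consist of the edges carrying an arrow out of $Z(\alpha)$. Every component of $H(\alpha)$ contains a double cycle.

- Call $\alpha$ *tame* if no component of $H(\alpha)$ has two cycles. Subsets of a tame set are tame.
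- When $g=4$, call $\alpha$ *special* if $H(\alpha)$ is a $K_{2,3}$ with parts $\{u,v\}$ and $\{a_1,a_2,a_3\}$, in which five edges are double and the sixth carries only $a_3\to v$.

For special $\alpha$, define $t_\alpha^Q$ by replacing $J_{va_3}=\Pi$ with $Q$.

**Lemma 5.** *From $A_5$, one can estimate $t_\alpha$ for tame $\alpha$, and $t_\alpha^Q$ for special $\alpha$, with conditional mean squared error at most $Cd^{-g}+o(1)$.*

*Proof.* Expanding $\Pi^\perp=I-\Pi$ gives $t_\alpha=\sum_{\beta\subseteq\alpha}\pm s_\beta$, where $s_\beta$ uses $I$ at the ends in $\beta$ and $\Pi$ elsewhere.

Form a graph $F_\beta$ by detaching each edge end not in $\beta$ from its node $w$ and attaching it to a new leaf $w'$. We call $w$ and all these leaves the *copies* of $w$. Then $s_\beta$ is the density of $F_\beta$ with the known weight $\psi=\prod\Pi(x_w,x_{w'})$. This weight is a probability density. Under it, any set of variables containing at most one copy of each node is uniformly distributed.

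Suppose $\beta$ is tame. The components of $F_\beta$ that contain a cycle have at least as many edges as nodes. They map onto $H(\beta)$, bijectively on edges, and $H(\beta)$ has equally many edges and nodes. So each of them has exactly one cycle, and together they contain at most one copy of each node.

Every $T$ in Lemma 2 lies in these components. Hence $0\le\psi_T\le\Lambda^{e(F)}$ and $e(T)\ge g$, which gives the bound.

Now suppose $\alpha$ is special, and expand $t_\alpha^Q$ in the same way. The leaf $v'$ that replaces $v$ on the edge $a_3v$ has weight $Q(x_v,x_{v'})$. Each relevant $T$ consists of the cycle $ua_1va_2$ and a tail of at most two edges at $u$.

If $T$ contains $v'$, then $e(T)=6$ and $|\psi_T|\le C|Q(x_v,x_{v'})|$. By (8), it contributes at most $Cd^{-6}d^2=Cd^{-4}$.

Otherwise, integrate over $x_{v'}$ first, which produces the kernel $PQ$. Then $|\psi_T|$ is at most $C$ times a conditional expectation of $|PQ|$ under the remaining weight. So $\|\psi_T\|_2\le C\|PQ\|_2\le C$, and $T$ again contributes at most $Cd^{-4}$. ∎

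### The remaining terms

**Lemma 6.** *If $\alpha$ is neither tame nor special, then $|t_\alpha|\lesssim\epsilon^{\kappa(F)}$. If $\alpha$ is special, then $|t_\alpha-t_\alpha^Q|\lesssim\epsilon^4$.*

*Proof.* For a set $S$ of nodes, let $Y_S$ be the product of the kernels on the edges meeting $S$, integrated over the variables in $S$. If $S_1,\dots,S_k$ are disjoint and no edge of $F$ joins two of them, then
$$|t_\alpha|\le C\int\prod_i|Y_{S_i}|.\tag{10}$$

Let $y_0y_1\cdots y_j$ be an induced path with $y_0\to y_1$ and an arrow on every edge. Fix all variables outside it. As a function of $x_{y_0}$, the integral $Y_{\{y_1,\dots,y_j\}}$ has the form $K_{y_0y_1}D_1K_{y_1y_2}\cdots K_{y_{j-1}y_j}h$. Here the $D_i$ are bounded multiplication operators and $h$ is bounded. Lemma 4(a), which also bounds $\|B\|$, gives
$$\|Y_{\{y_1,\dots,y_j\}}\|_4\lesssim\epsilon^j.\tag{11}$$

A *spider* is an induced subtree made of at most four paths from a node $u$. We require that each path start with an arrow out of $u$, and that every edge carry an arrow. By (10), (11) and Hölder's inequality, a spider with $j$ edges gives $|t_\alpha|\lesssim\epsilon^j$.

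*Three legs.* Suppose $\alpha$ is not tame. Take a component of $H(\alpha)$ with two cycles, and let $H'$ be its largest subgraph of minimum degree at least two. This subgraph is connected. It contains a double cycle $\Gamma$ and an edge $ua\notin\Gamma$ with $u\in\Gamma$.

We may assume $u\to a$. If not, then $a\to u$ and $a\in Z(\alpha)$. Take a shortest double path from a double cycle $\Gamma'$ to $a$, and append $a\to u$. This walk, together with $\Gamma$ and $\Gamma'$, has minimum degree at least two, so it lies in $H'$. Replace $\Gamma$ and $ua$ by $\Gamma'$ and the first edge of the walk.

Thus $u$ has arrows to its neighbors $a_1,a_2$ on $\Gamma$ and to a third node $a_3$. Each edge $ua_i$ extends to an arbitrarily long non-backtracking walk $u,a_i,b_i,\dots$ in $H'$.

*Case $g\ge6$.* Cut the walks at lengths $\lfloor g/2\rfloor-1$, $\lfloor g/2\rfloor-1$ and $\lceil g/2\rceil-1$. Any two positions are joined by a non-backtracking walk of length at most $g-2$. So the result is an induced tree. It is a spider with $g-3+\lfloor g/2\rfloor\ge g$ edges.

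*Case $g=5$.* The seven nodes $u,a_i,b_i$ are distinct, and the only possible extra edges join two of the $b_i$. Some two of the $b_i$ are nonadjacent. Deleting the third leaves a spider with five edges.

*Case $\kappa(F)=3$.* If $a_1,a_2,a_3$ are pairwise nonadjacent, they give a spider with three edges. Otherwise, relabel so that $a_1a_2$ is an edge. Since $u$ lies in only one triangle, $a_3$ is adjacent to neither $a_1$ nor $a_2$, and $b_3$ is not adjacent to $u$. Also, $b_3$ cannot be adjacent to both $a_1$ and $a_2$. So one of the paths $a_1ua_3b_3$ and $a_2ua_3b_3$ is a spider.

*Case $\kappa(F)=2$.* If some node has exactly one outgoing arrow, then $t_\alpha=0$, by averaging its variable within classes. Assume there is no such node. We find two nodes $w,w'$, each with two outgoing arrows whose heads lie outside $\{w,w'\}$.

- If $\Gamma$ has length at least four, take two nodes at distance two along it.
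- If $\Gamma$ is a triangle and a node $w'$ outside it has two outgoing arrows, take $w\in\Gamma$ different from their two heads.
- Otherwise, all arrows start in the triangle. Since $\alpha$ is not tame, two of its nodes point to a common outside node. Take these two.

With the other variables fixed, the integral over $x_w,x_{w'}$ is $\langle f,Kf'\rangle$. Here $K=K_{ww'}$, or $K\equiv1$ if $ww'$ is not an edge. By the polar decomposition,
$$|\langle f,Kf'\rangle|^2\le\langle f,(KK^{\mathsf T})^{1/2}f\rangle\,\langle f',(K^{\mathsf T}K)^{1/2}f'\rangle.$$
Let the two arrows from $w$ point to $a$ and $b$. The average of the first factor over $x_a,x_b$ is at most
$$C\|K\|_2\,\|K_{wa}K_{wa}^{\mathsf T}\|_4\,\|K_{wb}K_{wb}^{\mathsf T}\|_4\lesssim\epsilon^2,$$
by Lemma 4(a) applied to each column. The second factor is treated in the same way. The Cauchy–Schwarz inequality gives $|t_\alpha|\lesssim\epsilon^2$.

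*Case $g=4$.* By Lemma 4(b), any node $w$ with at least three outgoing arrows has
$$\|Y_{\{w\}}\|_2\lesssim\epsilon^2.\tag{12}$$
If $a_i\to b$ with $b\ne u$, then also
$$\|Y_{\{u,a_i\}}\|_2\lesssim\epsilon^3.\tag{13}$$
Indeed, $F$ has no triangle, so $b$ is not adjacent to $u$, and $a_i$ is not adjacent to the other $a_j$. Integrating over $x_{a_i}$ therefore applies an operator of norm $\lesssim\epsilon$ to one index of the tensor in (12).

Four arrows out of $u$ would form a spider with four edges, so assume there are exactly three. Consider the heads, other than $u$, of the arrows leaving $a_1,a_2,a_3$. None of them is adjacent to $u$.

Suppose there are two such heads $b\ne b'$. If they are nonadjacent, apply (10) to $\{u\},\{b\},\{b'\}$, with Hölder exponents $2,4,4$. If they are adjacent and $a_i\to b$, then $b'$ is not adjacent to $a_i$, and we apply (10) to $\{u,a_i\}$ and $\{b'\}$. Either way, (11)–(13) give $|t_\alpha|\lesssim\epsilon^4$.

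So assume there is a single head $v$. Then $\Gamma=ua_1va_2$. If $v$ has at least three outgoing arrows, apply (10) and (12) to $\{u\}$ and $\{v\}$. Hence assume $v$ points only to $a_1$ and $a_2$.

Suppose another component of the graph of double edges contains a cycle. That cycle has two nonadjacent nodes $b,b'$, neither adjacent to $u$. To find them, take the two cycle neighbors of a node adjacent to $u$, or of any node if none is adjacent to $u$. Both are heads of arrows, so $\{u\},\{b\},\{b'\}$ again gives $\epsilon^4$.

In the remaining situation, $H(\alpha)$ lies within the $K_{2,3}$ on $u,v,a_1,a_2,a_3$. Since $\alpha$ is not tame, $H(\alpha)$ contains $a_3v$. This forces $a_3\to v$ and makes $ua_3$ double, so $\alpha$ is special.

*Special terms.* In $t_\alpha-t_\alpha^Q$, the kernel from $v$ to $a_3$ is $K'=(\Pi-Q)P\Pi^\perp$, and $\|K'\|\le C/d$ by (8). Integrating $Y_{\{v\}}^2$ over $x_{a_1},x_{a_2},x_{a_3}$ gives $\operatorname{tr}(GK'K'^{\mathsf T})$, where
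$$G(x,x')=h(x)h(x')\prod_{i=1}^2(K_{va_i}K_{va_i}^{\mathsf T})(x,x')$$
and $h$ is the product of the other kernels at $v$. The kernel $G$ is bounded and positive semidefinite. So the trace is at most $C\|K'\|^2$, and $\|Y_{\{v\}}\|_2\le C\epsilon^2$. Since $u$ and $v$ are nonadjacent, (12) at $u$ and the Cauchy–Schwarz inequality finish the proof. ∎

### Completion of the proof

Add the estimates from Lemma 5 over all tame and special $\alpha$, and clip the sum to $[0,\Lambda^{e(F)}]$. Call the result $\hat t$, and set $\hat t=0$ if the search in Lemma 3 fails.

By the law of large numbers for bounded U-statistics, $t(F,P)-t(F,W)\to0$ in mean, uniformly in $W$. Since $\kappa(F)\le g$, Lemmas 5 and 6 give
$$\mathbb E_W|\hat t-t(F,W)|\le Cd^{-\kappa(F)/2}(\log d)^C+Ce^{-cd}+o(1).$$

Finally, $t(S_1,W)=1$, and $t(S_k,W)\in[1,\Lambda^k]$ by Jensen's inequality. Stars are trees, so Lemma 2 estimates their densities consistently. Clip these estimates to $[1,\Lambda^k]$ and substitute them, with $\hat t$, into the definition of $\rho_F$. This gives the upper bound in Theorem 3. ∎
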